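# Stochastic Approximation in the Spiral-Down Model: Generic Convergence with Three Fare Classes and Cycling Examples with Four

Claude

*Autonomous unpublished manuscript*

Cooper, Homem-de-Mello, and Kleywegt (2006) showed that a two-class airline that ignores buy-down, and adjusts its protection level by stochastic approximation, is typically led to a self-confirming level. We determine how far this convergence extends. We study the van Ryzin–McGill update with $n$ fare classes, i.i.d. arrival streams, untruncated demand data, and customers who buy the cheapest open class in an interval of acceptable classes. For every arrival process and almost all fares, the levels almost surely converge if $n=3$, and for general $n$ they approach a compact set that embeds in $\mathbb R^{n-2}$. Both numbers are sharp. With divisible demand and polynomially decreasing steps, we give a four-class market with a single self-confirming vector in which, for an open set of fares, the levels almost surely fail to converge. For $n\ge4$, every smooth vector field on a closed ball in $\mathbb R^{n-2}$ is reproduced, after rescaling, by the mean dynamics of a market with divisible, dependent demands and an arbitrarily small volume of flexible customers. If empirical forecasts replace stochastic approximation, three classes suffice for almost sure nonconvergence in a divisible market.

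*Subject classifications:* Pricing: revenue management. Probability: stochastic approximation. Mathematics: competitive systems.

## 1. Introduction

An airline's booking controls help to produce the data from which its next controls are computed. A customer who would have paid a high fare, but who finds a lower one available, is recorded as low-fare demand. Cooper et al. (2006) modeled this feedback for two fare classes and gave conditions under which it drives the protection level down.

In their analysis the process usually comes to rest. Their Propositions 9 and 10 show that, for any arrival process of loyal and flexible customers and all but exceptional fare ratios, stochastic approximation converges to a fixed point. This is a level that the data it generates appear to justify. Airlines, however, sell more than two classes, and the update in question was designed by van Ryzin and McGill (2000) for any number of them. With several classes, each protection level can distort the data used to set the others.

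In this paper we find the number of classes at which convergence is lost, and we describe what can replace it. We use the $n$-class version of the untruncated model of Cooper et al., so censoring plays no part. There are three main results.

1. For every arrival process and almost all fares, the levels approach a compact set that embeds in $\mathbb R^{n-2}$. With three classes they converge (Propositions 3 and 4).
2. With four classes, divisible demand, and polynomially decreasing steps, convergence can fail with probability one from every starting point. This happens for an open set of fares, although the fixed point is unique (Proposition 1).
3. For $n\ge4$ and any fares, divisible markets reproduce every smooth vector field on a closed ball in $\mathbb R^{n-2}$, up to rescaling. The dimension in the first result therefore cannot be lowered (Propositions 5 and 6).

The third result needs very little buy-down. All customers are loyal to one class, except for an arbitrarily small volume who accept either of the two highest fares. We also show that oscillation survives, with high probability from suitable starting points, when customers are indivisible and capacity is large. Finally, the three-class convergence result depends on the update: it fails for empirical forecasts.

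Several lines of work are related. With exogenous demand, van Ryzin and McGill (2000) and Kunnumkal and Topaloglu (2009) prove convergence of adaptive protection levels for any number of classes. Cooper and Li (2012) study a misspecified two-class buy-up model, and Cooper et al. (2015) study sellers who ignore competition. To our knowledge, the convergence question for the van Ryzin–McGill update under buy-down has not been settled for any $n\ge3$.

Outside seat allocation, misspecified learning is known to be capable of cycling (Nyarko 1991, Esponda et al. 2021). Piliouras and Yu (2022) find chaos in performative prediction with constant learning rates. Paes Leme et al. (2024) and Anagnostides et al. (2026) exhibit complex behavior in autobidding, the latter by approximately simulating systems whose nonlinearities each involve one variable. Our realization is exact, has no such restriction, and comes with a matching dimension bound.

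Our methods owe most to the theory of competing species. The dimension bound follows the idea of Hirsch (1982, 1988) that competition leaves only unordered long-run behavior. Our proof allows a discontinuous drift, as indivisible customers require. The idea of placing an arbitrary flow on an attracting hyperplane is due to Smale (1976). The new tasks are to show that nested booking controls form a competitive system, and to obtain Smale's construction from actual customers while controlling the random process from every starting point. For stochastic approximation with cooperative drift, see Benaïm (2000) and Benaïm and Faure (2012).

Section 2 gives the framework, and Section 3 presents a four-class example. Section 4 contains the positive results and Section 5 the general construction. Section 6 treats indivisible customers and empirical forecasts, and Section 7 concludes. Proofs are in the Appendix.

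## 2. The Framework

A flight has $c$ seats and fares $f_1>\dots>f_n>0$. Let $d:=n-1$, $r_j:=f_{j+1}/f_1$ for $0\le j\le d$, and $r:=(r_1,\dots,r_d)$. Vector inequalities are componentwise, and $x\ll y$ means that $x_j<y_j$ for all $j$. We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the vector of ones.

### 2.1. Booking Controls and Customers

Given protection levels $\ell\in\mathbb R^d$, let $\bar\ell_0:=0$ and $\bar\ell_j:=\max\{0,\ell_1,\dots,\ell_j\}$. Class $j$ is open while more than $\bar\ell_{j-1}$ seats remain.

A customer of type $[a,b]$, where $a\le b$, accepts classes $a,\dots,b$ and buys the cheapest of these that is open. She is *flexible* if $a<b$. Otherwise she is *loyal*, and we say that she has type $a$.

A *stream* is a finite sequence of blocks, each consisting of a finite volume of customers of one type. A *market* is a probability distribution on streams, and it is held fixed when we vary the fares.

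In an *integer market*, $c$ and all volumes are integers, and customers are served one at a time. In a *divisible market*, volumes are real and blocks are served continuously, as in van Ryzin and Vulcano (2008). An integer market under $\ell$ behaves as its divisible counterpart does under $\lfloor\ell\rfloor$. Results that do not specify the kind of market hold for both.

### 2.2. Observed Data

A customer who buys is recorded in the class she buys. A customer who is turned away is recorded in the most expensive class she accepts. Let $S_j(\ell)$ be the volume recorded in classes $1,\dots,j$. For $n=2$, $S_1$ is the observed quantity of Case 2.2.A in Cooper et al. (2006). Define the *fill indicators* and their means by
$$Z_j(\ell):=\mathbb I\{S_1(\ell)>\ell_1,\dots,S_j(\ell)>\ell_j\},\qquad p(\ell):=\mathbb E[Z(\ell)].\tag{1}$$

The revenue manager believes that class demands are exogenous and independent, and that they arrive in increasing order of fare. For continuous demands, his optimality condition is then $p(\ell)=r$ (Brumelle and McGill 1993).

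### 2.3. Dynamics of the Protection Levels

The streams of successive flights are i.i.d. Starting from any $L^0\in\mathbb R^d$, the manager uses the update
$$L^{k+1}:=L^k+\xi_k\,[Z^{k+1}(L^k)-r],\tag{2}$$
where $Z^{k+1}$ refers to flight $k+1$. For $n=2$ this is equation (36) of Cooper et al. (2006).

The steps $\xi_k\ge0$ are deterministic, with $\sum\xi_k=\infty$ and $\sum\xi_k^2<\infty$. They are *regular* if, for some $\alpha\in(1/2,1]$, they eventually lie between two positive multiples of $k^{-\alpha}$. Let $h:=p-r$, and let $\Lambda$ be the set of limit points of $\{L^k\}$.

Because $p$ may jump, we use the set
$$\mathcal P(\ell):=\bigcap_{\varepsilon>0}\overline{\mathrm{conv}}\,\{p(\ell'):\|\ell'-\ell\|<\varepsilon\}.$$

**Definition 1.** A vector $\ell$ is a *fixed point* if $r\in\mathcal P(\ell)$.

Where $p$ is continuous, this says that $p(\ell)=r$.

## 3. A Four-Class Example

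Let $c=100$ and let the fares be $1200$, $900$, $500$, and $200$, so that $r=(3/4,\,5/12,\,1/6)$. Table 1 specifies a divisible market, in which $U$ is uniform on $[0,10]$.

**Table 1.** A four-class market.

| Stream | Probability | Blocks in order of arrival |
|---|---|---|
| I | $1/3$ | $100$ of type 2; $10+U$ of type 1 |
| II | $1/6$ | $100$ of type 3; $10$ of type 1; $10+U$ of type $[1,2]$ |
| III | $1/2$ | $100$ of type 4; $30$ of type 1; $10+U$ of type $[2,3]$ |

Let $\ell^*:=(15,35,75)$ and $Q:=\{\ell:\|\ell-\ell^*\|<5\}$. On $Q$, the mean direction of (2) is
$$h(\ell)=-\frac1{60}\begin{pmatrix}2&1&0\\2&0&3\\2&0&0\end{pmatrix}(\ell-\ell^*).\tag{3}$$

Each stream supplies one link of a feedback loop. A high $\ell_1$ makes the third fill event rare in stream I, so $\ell_3$ falls. A low $\ell_3$ moves the flexible customers of stream III into class 2, so $\ell_2$ rises. A high $\ell_2$ lets the flexible customers of stream II buy down, so $\ell_1$ falls. This correction arrives late and overshoots.

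**Proposition 1.** *In the market of Table 1, the following hold for all fare ratios in a neighborhood of $(3/4,5/12,1/6)$. There is exactly one fixed point, and it lies in $Q$. For regular steps and every $L^0$, with probability one (w.p.1) the sequence $\{L^k\}$ does not converge and has a limit point outside $Q$.*

At the stated fares, the levels thus have a limit point at least five seats from the only fixed point, although the steps tend to zero.

## 4. Bounds on the Long-Run Behavior

The next result extends the untruncated case of Proposition 10 of Cooper et al. (2006). Raising any protection level makes every fill event weakly less likely.

**Proposition 2.** *In every market, $\ell\le\ell'$ implies $p(\ell)\ge p(\ell')$. Moreover, $p(\ell+t\mathbf 1)\to p(\ell)$ as $t\downarrow0$.*

**Assumption (A).** There is no nonempty open set on which $p\equiv r$.

In a given market, Assumption (A) fails for at most countably many $r$, since the corresponding open sets are disjoint.

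Call a set *unordered* if it contains no two points $x\ll y$. Let $\pi(\ell):=(\ell_2-\ell_1,\dots,\ell_d-\ell_1)\in\mathbb R^{n-2}$. The difference of two points of an unordered set has both a nonnegative and a nonpositive component. Hence, on such a set,
$$\|x-y\|\le2\|\pi(x)-\pi(y)\|.\tag{4}$$

**Proposition 3.** *Suppose that Assumption (A) holds. There is a compact unordered set $\mathcal A$, independent of $L^0$ and the steps, such that w.p.1 $\{L^k\}$ is bounded and $\Lambda\subset\mathcal A$. In particular, $\pi$ is a bi-Lipschitz embedding of $\mathcal A$ in $\mathbb R^{n-2}$.*

For $n=2$, the set $\mathcal A$ is a single point, which recovers two-class convergence. For $n=3$ it embeds in a line, and this leaves no room for rotation.

**Proposition 4.** *Consider any three-class market.*

*(i) If Assumption (A) holds, then w.p.1 every point of $\Lambda$ is a fixed point.*

*(ii) There is a Lebesgue-null set of fare ratios, independent of $L^0$ and the steps, outside which $L^k$ converges w.p.1 to a fixed point.*

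No continuity of demand is assumed. There may be several fixed points, and the limit may be random.

## 5. Markets with Prescribed Dynamics

We now show that the dimension in Proposition 3 is the right one. Given a constant $K>0$ and random variables $K\le T_1\le\dots\le T_d$, consider the stream
$$c\text{ of type }n;\quad T_j-T_{j-1}\text{ of type }j\ \ (j=d,\dots,2);\quad K\text{ of type }1;\quad T_1-K\text{ of type }[1,2].\tag{5}$$
Customers arrive in increasing order of the highest fare they accept. Lemma 4 in the Appendix shows that, in the relevant range of levels,
$$p_i(\ell)=\mathbb P[\,T_j>\ell_j\text{ for }j\le i,\ \ T_j>\ell_j-K\text{ for }j>i\,].\tag{6}$$

The components of $p$ thus evaluate one joint survival function at $d$ well-separated points. If that function is locally exponential, the components can be made proportional, which produces a piece of a hyperplane of fixed points. Separate perturbations near the $d$ points then prescribe the motion along this hyperplane.

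**Proposition 5.** *Fix $n\ge4$, $c>0$, the fares, and $\delta>0$. Let $V$ be a $C^\infty$ vector field on $\mathbb R^{n-2}$, with flow $\Phi$, such that $V(z)=-z$ for $\|z\|\ge1$. There exist a divisible market of the form (5) with flexible volume at most $\delta$, a number $\varepsilon>0$, and an injective affine map $\iota:\mathbb R^{n-2}\to\mathbb R^d$ with the following properties.*

*(i) For $\|z\|<2$, $h$ is smooth near $\iota(z)$ and $h(\iota(z))=\varepsilon\,D\iota\,V(z)$. The fixed points are exactly the images of the zeros of $V$.*

*(ii) Let $t_k:=\varepsilon\sum_{i<k}\xi_i$. For every $L^0$, w.p.1 there is a bounded sequence $\{z^k\}$ such that $L^k-\iota(z^k)\to0$ and, for every $T>0$,*
$$\max_{i\ge k:\ t_i\le t_k+T}\|z^i-\Phi_{t_i-t_k}(z^k)\|\to0\quad\text{as }k\to\infty.\tag{7}$$

*(iii) The last $n-2$ components of $\iota$ depend only on $n$ and $c$.*

Any smooth vector field on a closed ball can be rescaled and extended to satisfy the condition on $V$. With five classes, for example, the mean dynamics can contain an exact copy of the Lorenz system on a ball. By part (iii), reducing the flexible volume does not reduce the scale of the motion in $\ell_2,\dots,\ell_d$.

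**Proposition 6.** *Fix $c$, the fares, and $\delta>0$. There are divisible markets with flexible volume at most $\delta$ that behave as follows.*

*(i) For $n=4$, the fixed point is unique, and there is an ellipse that equals $\Lambda$ w.p.1, for every $L^0$ and all regular steps.*

*(ii) For each $n\ge4$, Assumption (A) holds and there is a torus of dimension $n-3$ with the following property. If $L^0$ lies on the torus, then $\Lambda$ equals the torus with probability $1-O(\sum\xi_k^2)$.*

A torus of dimension $n-3$ does not embed in $\mathbb R^{n-3}$. Hence Proposition 3 is sharp for every $n\ge4$.

## 6. Extensions

### 6.1. Indivisible Customers

Persistent oscillation does not require divisible demand.

**Proposition 7.** *Fix $n\ge4$ and fare ratios $r^0$. There are $a>0$, a neighborhood of $r^0$, and, for all large $N$, an integer market with capacity $2nN$ and a starting point $L^0$, with the following property. For any fixed step sequence and any $r$ in the neighborhood, $\Lambda$ has diameter at least $aN$ with probability $1-O(N^{-2})$.*

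### 6.2. Empirical Forecasts

One might expect an update that retains all past data to behave better than (2). Let $n=3$, let $S^i$ be the observation from flight $i$, made under $L^{i-1}$, and define
$$N^k(\ell):=\sum_{i=1}^k\big(\mathbb I\{S^i_1>\ell_1\},\ \mathbb I\{S_1^i>\ell_1,\,S_2^i>\ell_2\}\big).$$
The manager can solve his optimality conditions for the empirical joint distribution by setting
$$L_1^k:=\min\{\ell_1:N_1^k(\ell)\le kr_1\},\qquad L_2^k:=\min\{\ell_2\ge L_1^k:N_2^k(L_1^k,\ell_2)\le kr_2\}.\tag{8}$$
This is the Monte Carlo method of Robinson (1995) applied to booking data. It extends the rule in Section 5.2 of Cooper et al. (2006).

Let $c=100$ and $r=(0.55,0.25)$. In the divisible market of Table 2, every stream ends with an additional block of $U$ type-1 customers, where $U$ is uniform on $[0,10]$.

**Table 2.** A three-class market. The last two columns hold for $\ell$ near $(20,35)$.

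| Stream | Probability | Initial blocks | $S_1-U$ | $S_2-U$ |
|---|---|---|---|---|
| I | $0.4$ | $95$ of type $[1,2]$ | $\ell_1-5$ | $95$ |
| II | $0.4$ | $100$ of type 3; $10$ of type 1; $10$ of type $[1,2]$ | $30+\ell_1-\ell_2$ | $20$ |
| III | $0.1$ | $15$ of type 1 | $15$ | $15$ |
| IV | $0.1$ | $30$ of type 1 | $30$ | $30$ |

**Proposition 8.** *In this market, $(20,35)$ is the only fixed point. For every $L^0$, the levels generated by (2) converge to it w.p.1, whereas the levels generated by (8) w.p.1 do not converge.*

Example 7.1 of Cooper et al. (2006) obtains nonconvergence from a limiting quantile that is not unique. Here the marginal distributions have positive densities at the fixed point, and the cause is instability.

## 7. Conclusions

For stochastic approximation with untruncated data, generic convergence in the spiral-down model extends to three fare classes and no further. Beyond that, the number of classes bounds the dimension of the long-run motion, and arbitrary smooth dynamics of that dimension can occur. Protection levels that keep moving are therefore not in themselves evidence that the market is changing.

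Our markets are worst-case constructions. Those of Section 5 have dependent class volumes, and their motion may be slow. We do not know what is possible with independent Poisson arrivals, or whether the null set in Proposition 4(ii) can be removed. The proof of Proposition 2 uses untruncated observations, so the threshold for sales data also remains open.

## Appendix. Auxiliary Results and Proofs

Write (2) as $L^{k+1}=L^k+\xi_k[h(L^k)+e^{k+1}]$. The $e^k$ are bounded martingale differences, so $\sum\xi_ke^{k+1}$ converges w.p.1. Pathwise arguments about (2) are made on this event.

The *drift* of a smooth function $y$ is $\nabla y\cdot h$. By Definition 1, a point near which an affine function has drift at most $-\eta<0$ is not a fixed point.

**Lemma 1.** *Let $y$ be affine and $\eta>0$. Suppose that, for all large $k$, the drift of $y$ at $L^k$ is at most $-\eta$ whenever $y(L^k)>b$. Then $\limsup y(L^k)\le b$.*

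*Proof.* Since $\sum\xi_k=\infty$, we have $y(L^k)\le b$ infinitely often. The height of a late excursion above $b$ is at most its first step plus the oscillation of a tail of $\sum\xi_k\nabla y\cdot e^{k+1}$. Both tend to zero. □

Choose $C$ so that the total volume of a stream exceeds $C$ with probability less than $r_d$. Let $\Delta:=\{\ell:0\le\ell_1\le\dots\le\ell_d\le C\}$. A *solution* is a Lipschitz curve satisfying $\dot x(t)\in\mathcal P(x(t))-r$ almost everywhere.

**Lemma 2.** *All fixed points lie in $\Delta$. W.p.1, $\{L^k\}$ is bounded, $\Lambda$ is a compact connected subset of $\Delta$, and every point of $\Lambda$ lies on a solution $x:\mathbb R\to\Lambda$. In particular, if $L^k$ converges, then its limit is a fixed point.*

*Proof.* If $\ell_j>C$, then $h_j$ is bounded above by a negative constant. If $\ell_1<0$, then $h_1=1-r_1>0$. If $\ell_j<\ell_{j-1}$, then $Z_j=Z_{j-1}$, so $h_j-h_{j-1}=r_{j-1}-r_j>0$. These facts place the fixed points in $\Delta$. With Lemma 1, they give boundedness and $\Lambda\subset\Delta$. The set $\Lambda$ is connected because the steps vanish.

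For the rest we use Benaïm et al. (2005, Proposition 1.3, Lemma 3.5, and Theorem 3.6). They consider a bounded recursion with vanishing, nonsummable steps, whose mean direction lies in a bounded set-valued map with closed graph and nonempty compact convex values. If the weighted noise series converges, then every limit point lies on a complete solution of the differential inclusion within the limit set. The map $\mathcal P-r$ has the required properties. □

**Lemma 3.** *Suppose that the steps are regular, $h$ is smooth near a fixed point $\ell^*$, and $Dh(\ell^*)$ has an eigenvalue with positive real part. Then $\mathbb P[L^k\to\ell^*]=0$.*

*Proof.* Theorem 1 of Pemantle (1990) gives this conclusion if the noise is bounded and the conditional mean of $(u\cdot e^{k+1})^+$ is bounded away from zero, uniformly over unit vectors $u$ and over $L^k$ near $\ell^*$. Near $\ell^*$, the vector $Z$ takes the $n$ affinely independent values $(1,\dots,1,0,\dots,0)$ with probabilities close to $r_0-r_1,\dots,r_{d-1}-r_d,r_d$. These are positive, so the condition holds. □

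**Proof of Proposition 1.** For $\ell_1\ge0$ we have $Z(\ell)=Z(\bar\ell)$, so it suffices to describe the streams at nested levels.

- In stream I, $S_1=10+U$ and $S_2=S_3=110+U$.
- In stream II, $S_2=20+U$ and $S_3=120+U$. The flexible block finds $(\min\{\ell_2,100\}-10-\ell_1)^+$ class-2 seats. Thus $S_1>\ell_1$ if and only if $\ell_1<10$ or $U>\max\{\ell_1-20,\ell_2-30\}$.
- In stream III, $S_1=30$ and $S_3=40+U$. Similarly, $S_2>\ell_2$ if and only if $\ell_2<30$ or $U>\max\{\ell_2-40,\ell_3-70\}$.

Let $\sigma_1,\sigma_2,\sigma_3$ be the probabilities that $U$ exceeds $\ell_1-10$, $\ell_2-30$, and $\ell_3-70$, respectively. On $Q$,
$$p_1=\tfrac12+\tfrac13\sigma_1+\tfrac16\sigma_2,\qquad p_2=\tfrac13\sigma_1+\tfrac12\sigma_3,\qquad p_3=\tfrac13\sigma_1,\tag{9}$$
which gives (3).

Let $\ell\in\Delta$ be a fixed point at the stated fares. A continuous bound on $p_j$ that is valid near $\ell$ also bounds $r_j$ at $\ell$. We always have $p_1\le2/3+\sigma_1/3$, and $p_1\ge1/2+\sigma_1/3$ when $\ell_1<30$. Hence $1/4\le\sigma_1\le3/4$. The first formula in (9) therefore holds near $\ell$, and $2\sigma_1+\sigma_2=3/2$.

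If $\ell_2<30$, then stream III gives $r_2\ge1/2$, which is false. So $\ell_2\ge30$, and the contributions of stream II to $p_2$ and $p_3$ tend to zero at $\ell$. If $\ell_2\ge40$, then $\sigma_1=3/4$. Stream I then gives $r_3\ge1/4$ unless $\ell_3>110$, in which case $r_2\le1/4$. Both are false, so $30\le\ell_2<40$.

Now $r_2\ge\sigma_3/2$ forces $\ell_3>70$. Thus stream III contributes nothing to $p_3$, and $r_3\le\sigma_1/3$. It follows that $\sigma_1\ge1/2$, and so $\ell_2\ge35$. Finally, $r_2\le\sigma_1/3+\sigma_3/2$ forces $\ell_3<80$. Hence $\ell\in Q$, and (3) gives $\ell=\ell^*$.

For nearby fares the same $\Delta$ can be used, and $\mathcal P$ has closed graph. So all fixed points remain in $Q$, where (9) has exactly one solution.

The integer matrix in (3) has characteristic polynomial $\mu^3-2\mu^2-2\mu-6$, which has a root in $(3,4)$. The other two roots have negative sum and positive product. Thus $Dh$ is hyperbolic on $Q$, with two eigenvalues of positive real part.

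A hyperbolic linear system has no bounded complete orbit other than its equilibrium. By Lemma 2, if $\Lambda\subset Q$ or $L^k$ converges, then $L^k$ converges to the fixed point. By Lemma 3, this has probability zero. □

**Proof of Proposition 2.** Fix a divisible stream, and index its customers by cumulative volume $t\in[0,D]$. Let $R(t)$ and $R'(t)$ be the remaining capacities under $\ell$ and $\ell'$. A volume $v$ of type $[a,b]$ changes the remaining capacity from $R$ to
$$\min\{R,\max\{R-v,\bar\ell_{a-1}\}\}.$$
This expression is nondecreasing and nonexpansive in $(R,\ell)$. Hence $|R(t)-R'(t)|\le\|\ell-\ell'\|$, and $R(t)\le R'(t)$ if $\ell\le\ell'$.

Fix $j$. Let $\tau$ be the first time at which $R\le\bar\ell_j$, or $D$ if there is none, and define $\tau'$ likewise. Then $S_j(\ell)$ is the total volume with $a\le j$, less the volume with $a\le j<b$ that arrives before $\tau$.

If $\tau'\ge\tau$, then $S_j(\ell')\le S_j(\ell)$. If $\tau'<\tau$, then under $\ell$ every customer with $a\le j$ who arrives in $(\tau',\tau)$ buys. Also $R(\tau)\ge\bar\ell_j$ and $R'(\tau')\le\bar\ell'_j$. Therefore
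$$S_j(\ell')-S_j(\ell)\le R(\tau')-R(\tau)\le R(\tau')-R'(\tau')+\bar\ell_j'-\bar\ell_j.$$
The two cases show that $S_j$ is Lipschitz and that $S_j(\ell)-\bar\ell_j$ is nonincreasing in $\ell$.

Since $0\le S_1\le\dots\le S_d$, we have $Z_j=1$ exactly when, for each $i\le j$, either $\max\{\ell_1,\dots,\ell_i\}<0$ or $S_i>\bar\ell_i$. Thus $Z$ is nonincreasing. By (1), the set $\{\ell:Z_j(\ell)=1\}$ is open, so $Z(\ell+t\mathbf 1)=Z(\ell)$ for small $t>0$. Both properties are preserved when $\ell$ is replaced by $\lfloor\ell\rfloor$. Taking expectations completes the proof. □

**Proof of Proposition 3.** Let $\mathcal A$ be the closure of the set of points on solutions $\mathbb R\to\Delta$. By Lemma 2, it remains to show that $\mathcal A$ is unordered. If it is not, there are such solutions $x$ and $y$ with $x(0)\ll y(0)$.

By Proposition 2, for almost every $t$,
$$\dot x(t)\ge h(z)\ge\dot y(t)\quad\text{for all }z\text{ with }x(t)\ll z\ll y(t).\tag{10}$$
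So $v:=y-x$ is nonincreasing while $v\gg0$. Following it backward in time gives $v(t)\ge v(0)\gg0$ for all $t\le0$. As $v$ is bounded and monotone there, $\int_{-\infty}^0\|\dot v\|\,dt<\infty$.

Put $\mu(t):=x(t)+v(0)/2$ and $\rho:=\min_jv_j(0)/4$. By (10), for almost every $t\le0$,
$$\|h(z)-\dot\mu(t)\|\le\|\dot v(t)\|\quad\text{whenever }\|z-\mu(t)\|<2\rho.\tag{11}$$
Let $\Gamma$ be the compact connected set of limit points of $\mu(t)$ as $t\to-\infty$, and let $g\in\Gamma$. Since $\mu$ is Lipschitz, the times $t\le0$ with $\|\mu(t)-g\|<\rho$ have infinite measure. The essential infimum of $\|\dot v\|$ over these times is thus zero. By (11), $h$ is constant on the open ball of radius $\rho$ about $g$.

Because $\Gamma$ is connected, this constant $\bar h$ is the same for all $g\in\Gamma$. Then (11) gives $\|\dot\mu(t)-\bar h\|\le\|\dot v(t)\|$ for almost all sufficiently negative $t$. Since $\mu$ is bounded, $\bar h=0$. This contradicts Assumption (A). □

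**Proof of Proposition 4.** (i) Suppose that $z\in\Lambda$ is not a fixed point. By separation, there are a vector $u$ and an open ball $O$ about $z$ on which $u\cdot h\ge1$. Take a solution $x$ in $\Lambda$ with $x(0)=z$, and choose $\tau>0$ with $x([-2\tau,2\tau])\subset O$.

On this interval $u\cdot\dot x\ge1$, so $x$ is injective. By Proposition 3, the real function $\pi\circ x$ is also injective there, and hence strictly monotone. Let $J:=\pi(x([-\tau,\tau]))$. Then $\Lambda\cap\pi^{-1}(J)=x([-\tau,\tau])$.

Both $x(2\tau)$ and $x(-2\tau)$ are limit points, and the steps vanish. Hence $\pi(L^k)$ crosses $J$ infinitely often from the end $\pi(x(\tau))$ to the other end. Let $k_i\le k\le k_i'$ be the times spent in $J$ during the $i$th such crossing. Then $L^{k_i}\to x(\tau)$ and $L^{k_i'}\to x(-\tau)$. For large $i$ the whole crossing lies in $O$, so
$$u\cdot(L^{k_i'}-L^{k_i})\ge\sum_{k_i\le k<k_i'}\xi_k\,u\cdot e^{k+1}\to0.$$
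But the left side tends to a number no larger than $-2\tau$, a contradiction.

(ii) For $r\in\mathbb R^2$, let $E_r:=\{\ell:r\in\mathcal P(\ell)\}$. Let $\mathcal N$ be the set of $r$ for which $E_r$ contains a compact connected set with more than one point. If $r\notin\mathcal N$, then Assumption (A) holds, and part (i) shows that $\Lambda$ is a single fixed point. We show that $\mathcal N$ is null.

The set of $r$ for which $E_r\cap[-i,i]^2$ contains a compact connected set of diameter at least $1/i$ is closed. This follows from compactness in the Hausdorff metric and the closed graph of $\mathcal P$. Hence $\mathcal N$ is Borel. By Fubini's theorem, it suffices to prove that $\mathcal N$ meets each line $r_1+r_2=s$ in a countable set.

Discard the countably many points of the line that violate Assumption (A). Let $E$ be the union of $E_r$ over the remaining points. Suppose that $z\in E_r$, $z'\in E_{r'}$, and $z\ll z'$. Then $r\ge p\ge r'$ on the open box between $z$ and $z'$. Equality of the sums forces $r=r'$, which violates Assumption (A). So $E$ is unordered.

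If uncountably many of the remaining $r$ belong to $\mathcal N$, then there are $r\ne r'$ for which $\pi(E_r)$ and $\pi(E_{r'})$ contain a common open interval $I$. By (4), there is a continuous curve $z:I\to E_r\cap E_{r'}$ with $\pi(z(\theta))=\theta$. Define
$$p_j^+(\theta):=\sup_{\ell\gg z(\theta)}p_j(\ell),\qquad p_j^-(\theta):=\inf_{\ell\ll z(\theta)}p_j(\ell).$$
Proposition 2 gives $p(z(\theta))=p^+(\theta)\le p^-(\theta)$. The four functions $p_j^\pm$ are bounded and semicontinuous. By Baire's theorem they have a common point of continuity $\theta_0$.

Every point near $z(\theta_0)$ has the form $\ell=z(\theta)+t\mathbf 1$, with $\theta$ near $\theta_0$. Fix $\eta>0$. For $\ell$ sufficiently close to $z(\theta_0)$,
$$p(z(\theta_0)+\eta\mathbf 1)\le p(\ell)\le p^+(\theta)\quad\text{if }t\ge0,$$
$$p^-(\theta)\le p(\ell)\le p(z(\theta_0)-\eta\mathbf 1)\quad\text{if }t<0.$$
Letting $\eta\downarrow0$ shows that the only cluster values of $p$ at $z(\theta_0)$ are $p^\pm(\theta_0)$. So $\mathcal P(z(\theta_0))$ is a segment with ordered endpoints. Such a segment cannot contain two distinct points with the same coordinate sum, yet it contains $r$ and $r'$. □

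**Lemma 4.** *For the divisible stream (5), equation (6) holds whenever $\ell_1\ge K$ and $\max_j\ell_j\le c$.*

*Proof.* The first block leaves $\bar\ell_d$ seats. The type-$j$ block changes the remainder $R$ to $\max\{R-(T_j-T_{j-1}),\bar\ell_{j-1}\}$. After the type-2 block, therefore,
$$R=T_1+\max_j(\bar\ell_j-T_j)=T_1+\max_j(\ell_j-T_j).$$
The flexible block finds $(R-K-\ell_1)^+$ class-2 seats, so
$$S_1=K+[T_1-K-(R-K-\ell_1)^+]^+.$$
As $\ell_1\ge K$, we have $S_1>\ell_1$ if and only if $T_1>\ell_1$ and $T_1>R-K$. The second inequality says that $T_j>\ell_j-K$ for all $j$. Finally, $S_j=T_j$ for $j\ge2$. □

**Proof of Proposition 5.** *Coordinates.* Let $m:=n-2$, $K:=c/(2n)$, and $\theta_j:=r_j/r_{j-1}\in(0,1)$. Define
$$w_d:=\frac K{15},\qquad w_{j-1}:=\frac{w_j}{20}\ \ (3\le j\le d),\qquad w_1:=\min\Big\{\frac{w_2}{36m},\frac\delta{20m}\Big\}.$$
Let $\ell_1^*:=K+10mw_1$. For $j\ge2$, let $\ell_j^*:=(2j-1)K$ and $\kappa_j:=K/w_j\ge15$. Write
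$$z_j:=(\ell_j-\ell_j^*)/w_j,\qquad z:=(z_2,\dots,z_d),\qquad s:=z_1+\dots+z_d.$$
Let $\iota(z)$ be the point with coordinates $z$ and $s=0$. This gives (iii). Index the components of $V$ by $2,\dots,d$, and put $V_1:=-\sum_{j\ge2}V_j$.

*The market.* Choose $\lambda>0$ with $e^{-16m\lambda}>\max_j\theta_j$. Let $\phi(t):=e^{-\lambda(t+7)}$ on $[-7,7]$, extended continuously by constants. For $j\ge2$, choose a continuous nonincreasing function $\rho_j$ such that

- $\rho_j(t)=\phi(t+\kappa_j)$ for $t\le-7$, and $\rho_j(t)=0$ for $t\ge7$;
- $\rho_j$ is smooth and positive on $(-7,7)$, and equals $\theta_j$ precisely on $[-2,2]$.

This is possible because $\rho_j(-7)=e^{-14\lambda}>\theta_j$. Then $\Psi_j:=\phi\rho_j$ is the survival function of a distribution on $[-\kappa_j-7,7]$. It has a smooth positive density on $(-7,7)$ and on $(-7,7)-\kappa_j$. Moreover,
$$\Psi_j(t-\kappa_j)=\phi(t)\quad\text{for }t\le8.\tag{12}$$

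For $1\le i\le d$, let $u_i$ be a smooth function supported in $[-6,6]^m$ that equals $w_iV_i/r_i$ on $[-5,5]^m$. Let $b^i\in\mathbb R^m$ have components $b_j^i:=\kappa_j\mathbb I\{j>i\}$. Define
$$\Psi(z):=\Big[1+\varepsilon\sum_{i=1}^du_i(z+b^i)\Big]\prod_{j\ge2}\Psi_j(z_j).$$

The coefficient $G$ of $\varepsilon$ is smooth and has compact support. It is therefore the survival function of the signed density $(-1)^m\partial_2\cdots\partial_dG$, which is bounded and has integral zero. On the support of $G$, the density of the product distribution is bounded away from zero. Hence, for small $\varepsilon$, $\Psi$ is the joint survival function of a vector $(Y_2,\dots,Y_d)$ with $Y_j\in[-\kappa_j-7,7]$.

Independently, let $Y_1\in[-10m,10m]$ have a continuous survival function $\psi$ with
$$\psi(t)=r_1e^{\lambda(7m-t)}\quad\text{for }|t|\le9m.$$
This is possible since $r_1e^{16m\lambda}<1$.

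Set $T_j:=\ell_j^*+w_jY_j$. Then $0\le T_1-K\le\min\{\delta,K/2\}$, and $(2j-\frac52)K\le T_j\le(2j-\frac12)K$ for $j\ge2$. So (5) defines a market with flexible volume at most $\delta$.

*The drift.* Suppose that $|z_1|\le10m$ and $z_j\le8$ for $j\ge2$. Lemma 4 and (12) give
$$p_i=\psi(z_1)\Psi(z-b^i)=\psi(z_1)\prod_{j\ge2}\phi(z_j)\prod_{2\le j\le i}\rho_j(z_j)\,[1+O(\varepsilon)],\tag{13}$$
with a uniform error term. If $\|z\|\le5$, the bracket equals $1+\varepsilon u_i(z)$, because $\|b^i-b^{i'}\|\ge15$ for $i\ne i'$. In particular, on the *core* $\{|z_1|\le9m,\ \|z\|\le2\}$ the drift of $z_i$ is
$$\frac{h_i}{w_i}=\frac{r_i}{w_i}(e^{-\lambda s}-1)+\varepsilon e^{-\lambda s}V_i(z),\qquad 1\le i\le d.\tag{14}$$

We show in four steps that, for small $\varepsilon$, the process eventually stays in the core. Each step applies Lemma 1 under the bounds already obtained.

*Step 1.* If $j\ge2$ and $z_j>7$, then $S_j=T_j<\ell_j$ and $p_j=0$. Hence eventually $z_j\le8$ for all $j\ge2$.

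*Step 2.* We have $p_1=1$ if $z_1<-10m$, and $p_1=0$ if $z_1>10m$. In between, (13) applies, and $e^{-14m\lambda}\le\prod\phi(z_j)\le1$. Thus
$$p_1\ge r_1e^{m\lambda}[1-O(\varepsilon)]\ \text{ if }z_1\le-8m,\qquad p_1\le r_1e^{-m\lambda}[1+O(\varepsilon)]\ \text{ if }z_1\ge8m.$$
Hence eventually $|z_1|\le9m$.

*Step 3.* We show by induction on $j\ge2$ that eventually $|z_j|\le5$. Let $\eta_j:=\theta_jw_{j-1}/w_j$ and $y_j:=z_j-\eta_jz_{j-1}$. The earlier bounds give $|y_j-z_j|\le1/4$. By (13), the drift of $y_j$ is
$$\frac{p_j-\theta_jp_{j-1}}{w_j}=q_j\,[\rho_j(z_j)-\theta_j+O(\varepsilon)],\tag{15}$$
where
$$q_j:=w_j^{-1}\psi(z_1)\prod_{i\ge2}\phi(z_i)\prod_{2\le i<j}\rho_i(z_i).$$
The earlier bounds keep $q_j$ above a positive constant. For $|z_j|\ge3$, the drift is therefore opposite in sign to $z_j$ and bounded away from zero. Thus $\limsup|y_j|\le13/4$ and $\limsup|z_j|\le7/2$.

*Step 4.* Now $\|z\|\le5$, and the bracket in (15) equals $\rho_j(z_j)(1+\varepsilon u_j)-\theta_j(1+\varepsilon u_{j-1})$. If $z_j\ge1$, then $\rho_j(z_j)\le\theta_j$ and $V(z)=-z$, so that $|\eta_jV_{j-1}|\le1/4$. The bracket is then at most
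$$\varepsilon\theta_j(u_j-u_{j-1})=\frac{\varepsilon\theta_jw_j}{r_j}(V_j-\eta_jV_{j-1})\le-\frac{3\varepsilon\theta_jw_j}{4r_j}.$$
The symmetric bound holds if $z_j\le-1$. Hence $\limsup|y_j|\le5/4$ and $\limsup|z_j|\le3/2$.

*Conclusion.* On the core, the drift of $s$ is $(e^{-\lambda s}-1)\sum_ir_i/w_i$. Lemma 1 gives $s\to0$. Let $z^k$ be the $z$-coordinates of $L^k$. Then $L^k-\iota(z^k)\to0$, and (14) yields
$$z_j^{k+1}=z_j^k+\xi_k[\varepsilon V_j(z^k)+o(1)]+\xi_ke_j^{k+1}/w_j.$$
The noise series converges and $V$ is Lipschitz, so Gronwall's inequality gives (7).

The drift bounds in Steps 1–4, applied in the same order, show that every fixed point satisfies $|z_1|\le8m$ and $\|z\|\le1$. Part (i) now follows from (14). □

**Proof of Proposition 6.** (i) Let $|z|$ be the Euclidean norm and $z^\perp$ the rotation of $z$ by a right angle. Apply Proposition 5 to
$$V(z):=g(|z|^2)\,z+\omega(|z|^2)\,z^\perp.$$
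Here $g$ and $\omega$ are smooth, $g>0$ on $[0,1/4)$, $g<0$ on $(1/4,\infty)$, $\omega(1/4)=1$, and $(g,\omega)=(-1,0)$ on $[1,\infty)$. The only zero of $V$ is the origin, and it is linearly unstable.

A bounded sequence satisfying (7) has a limit set that is connected, invariant, and chain recurrent for $\Phi$ (Benaïm 1999, Theorem 5.7). The radius is strictly monotone along all orbits except the origin and the circle $|z|=1/2$, so these are the only possible limit sets. Lemma 3 excludes the origin. The image of the circle under $\iota$ is the required ellipse.

(ii) Embed $\mathbb T^{m-1}\times(-1,1)$ as an open subset of the unit ball of $\mathbb R^m$, with coordinates $(\vartheta,v)$. Choose $V$ so that $\dot\vartheta=\omega$ and $\dot v=-v$ for $|v|\le3/4$, where the components of $\omega$ are positive and rationally independent. Apply Proposition 5. All fixed points lie in a hyperplane, so Assumption (A) holds. The torus is $\{s=v=0\}$.

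Consider the tube $\mathcal T:=\{|s|\le\eta,\ |v|\le1/2\}$. By (14), we can fix $\eta\in(0,1/2)$ so small that the following hold on $\mathcal T$, each with a positive margin:

- the drift of $s$ points toward zero when $|s|\ge\eta/2$;
- the drift of $v$ points toward zero when $|v|\ge1/4$;
- the drift of $\vartheta_1$ is positive.

We may assume that $\Xi:=\sum\xi_k^2$ is small. Until the process leaves $\mathcal T$, the increment of each of $s$, $v$, and the lifted angle $\vartheta_1$ is $\xi_k$ times its drift, plus a martingale difference of size $O(\xi_k)$, plus $O(\xi_k^2)$. By Doob's inequality, with probability $1-O(\Xi)$ all partial sums of the last two terms stay below $\eta/10$ in absolute value.

On that event, $|s|$ cannot travel from $\eta/2$ to $\eta$ against its drift, and $|v|$ cannot travel from $1/4$ to $1/2$. So the process stays in $\mathcal T$, and $\vartheta_1\to\infty$.

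By Lemma 2 and Proposition 5, $\Lambda$ is then an invariant subset of $\mathcal T\cap\{s=0\}$. Backward orbits with $v\ne0$ leave $\mathcal T$, so $\Lambda$ lies in the torus. Every orbit on the torus is dense, and hence $\Lambda$ equals the torus. □

**Proof of Proposition 7.** Take the market of Proposition 6(ii) for $r^0$, with $c=2n$ and $K=1$. In (5), replace $c$, $K$, and $T_j$ by $2nN$, $N$, and $\lceil NT_j\rceil$. For an integer $i$, $\lceil x\rceil>i$ if and only if $x>i$. By Lemma 4, the fill probabilities of the resulting integer market are therefore $p(\lfloor\ell\rfloor/N)$ whenever $\ell/N\in\mathcal T$.

Thus $L^k/N$ has steps $\xi_k/N$, and its mean direction on $\mathcal T$ differs from the original one by $O(1/N+\|r-r^0\|)$. For large $N$ and $r$ near $r^0$, the three drift conditions in the preceding proof still hold.

Start $L^0/N$ on the torus. With probability $1-O(N^{-2})$, the scaled process stays in $\mathcal T$ and $\vartheta_1\to\infty$. Its limit set then contains points with every value of that angle. Since the angle is uniformly continuous on $\mathcal T$, the diameter of this set is at least a positive constant. □

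**Proof of Proposition 8.** *The fixed point.* Let $p(\ell;\ell')$ be the vector of fill probabilities at thresholds $\ell$ when bookings are controlled by $\ell'$, so that $p(\ell)=p(\ell;\ell)$. In each stream, $S_j-U$ is a continuous function of $\ell'$ alone. Hence $p(\ell;\ell')$ is jointly continuous, and it is Lipschitz in $\ell$ uniformly in $\ell'$.

Put $\ell^*:=(20,35)$, $x:=\ell-\ell^*$, and $x':=\ell'-\ell^*$. For small $x$ and $x'$, Table 2 gives
$$p(\ell;\ell')=r-M(x-Bx'),\qquad M:=\frac1{100}\begin{pmatrix}9&0\\4&1\end{pmatrix},\quad B:=\frac19\begin{pmatrix}8&-4\\4&16\end{pmatrix}.\tag{16}$$
Both eigenvalues of $B$ equal $4/3$, and $\mathbf 1^{\mathsf T}B=\frac43\mathbf 1^{\mathsf T}$.

A fixed point is nested and has $\ell_1\ge10$, since otherwise $p_1\ge0.6$. Stream I then contributes at most $0.2$ to $p_2$, with equality if $\ell_2\le100$. Stream IV contributes $0.1\,\mathbb P[U>\ell_2-30]$, and the other streams contribute nothing if $\ell_2\ge30$. Hence $p_2=0.25$ forces $\ell_2=35$.

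The function $p_1(\cdot,35)$ is nonincreasing, and it is strictly decreasing near $20$. So $\ell^*$ is the only fixed point, and Proposition 4(i) gives convergence of (2).

*Fluctuations of the counts.* Now consider (8), with history $\{\mathcal F^k\}$. For $k\ge1$ we have $L^k\in[0,105]^2$. W.p.1 observations from different flights have no ties, so $N^k(L^k)=kr+O(1)$. Define the martingales
$$W^k(\ell):=N^k(\ell)-\sum_{i<k}p(\ell;L^i).$$

By Freedman (1975), a martingale that starts at zero, with increments bounded by $2$ and total conditional variance at most $v$, exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2v+4t)\}$. For $W^k(\ell)-W^k(\ell^*)$ we can take $v=O(k\|\ell-\ell^*\|)$. Apply the inequality on a grid of mesh $1/k$ and use the Borel–Cantelli lemma. Monotonicity of $N^k$ and the Lipschitz property of $p$ extend the bounds between grid points. Thus, w.p.1 and uniformly on $[0,105]^2$,
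$$W^k(\ell)=O(k^{3/5}),\qquad W^k(\ell)-W^k(\ell^*)=O\big((1+\sqrt{k\|\ell-\ell^*\|})\log^2k\big).\tag{17}$$

*Consequences of convergence.* Work on the event that $L^k$ converges, allowing implied constants to depend on the sample path. Dividing $N^k(L^k)$ by $k$ shows that the limit is a fixed point, and hence equals $\ell^*$. Let $x^k:=L^k-\ell^*$ and $\Sigma^k:=\sum_{i<k}x^i$. By (16),
$$kx^k=B\Sigma^k+b^k,\qquad b^k=M^{-1}W^k(L^k)+O(1).\tag{18}$$
So $\Sigma^{k+1}=(I+B/k)\Sigma^k+b^k/k$.

The matrix $\Pi_{k,i}:=\prod_{j=k}^i(I+B/j)^{-1}$ has norm $O((k/i)^{5/4})$, and $\Sigma^i=O(i)$. Solving the recursion backward gives
$$\Sigma^k=-\sum_{i\ge k}\Pi_{k,i}\,b^i/i=O(k^{3/5}).$$
Hence $x^k=O(k^{-2/5})$, and (17) yields $W^k(L^k)=W^k(\ell^*)+O(k^{1/3})$.

Let $\zeta^k$ be the increments of $\mathbf 1^{\mathsf T}M^{-1}W^k(\ell^*)$, and let $y^k:=\mathbf 1^{\mathsf T}[B\Sigma^k+M^{-1}W^k(\ell^*)]$. By (18), $y^k=k\,\mathbf 1^{\mathsf T}x^k+O(k^{1/3})$, and so
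$$y^{k+1}=\Big(1+\frac4{3k}\Big)y^k+\zeta^{k+1}+O(k^{-2/3}).$$
The product $a_k:=\prod_{1\le i<k}(1+4/(3i))$ has order $k^{4/3}$, so $y^k/a_k\to0$. Summing the recursion gives
$$\Theta_k:=\frac{y^k}{a_k}+\sum_{i>k}\frac{\zeta^i}{a_i}=O(k^{-1}).\tag{19}$$

*Convergence has probability zero.* The $\zeta^i$ are bounded martingale differences. As in Lemma 3, their conditional variances are bounded away from zero while $L^{i-1}$ lies in a fixed small neighborhood of $\ell^*$. In the sum defining $\Theta_k$, replace $\zeta^i$ by an independent fair sign whenever $L^{i-1}$ lies outside that neighborhood, and enlarge the filtration accordingly. On the convergence event this changes only finitely many terms, so (19) still holds there.

On the whole probability space, orthogonality and Burkholder's inequality now give deterministic constants $c_1,c_2>0$ with
$$\mathbb E[\Theta_k^2\mid\mathcal F^k]\ge c_1k^{-5/3},\qquad\mathbb E[\Theta_k^4\mid\mathcal F^k]\le c_2\,\mathbb E[\Theta_k^2\mid\mathcal F^k]^2.$$
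By the Paley–Zygmund inequality, $\mathbb P[|\Theta_k|\ge c_3k^{-5/6}\mid\mathcal F^k]\ge c_3$ for some $c_3>0$.

The event $G_j:=\{|\Theta_k|<c_3k^{-5/6}\text{ for all }k\ge j\}$ thus satisfies $\mathbb P[G_j\mid\mathcal F^k]\le1-c_3$ for all $k\ge j$. Lévy's zero–one law gives $\mathbb P[G_j]=0$. By (19), the convergence event is contained in $\bigcup_jG_j$ up to a null set. □
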